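\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathsf{Err}}
\renewcommand{\epsilon}{\varepsilon}

\title{Spot-Checking Locally Differentially Private Histograms\\ and the Number of Proofs Needed for Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verifiable local differential privacy (LDP) defends against malicious clients by checking zero-knowledge proofs for every report.
For $n$ clients, $m$ of them corrupted, $k$ categories, and $\epsilon\le1$, Sun, Imola, and He show that this gives Hadamard Response and PI-RAPPOR expected $\ell_1$ error $O((k\sqrt n+m\sqrt k)/\epsilon)$.
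We determine how much of this verification can be removed.
In our model, the server collects all reports and then audits $t$ clients.
Corruptions are static, an audit returns pass or fail, and honest clients always pass.
Auditing $\lceil\sqrt{nk}\rceil$ random clients achieves the fully verified rate for all $m$ at once.
When $k\to\infty$ and $n=\omega(k^2\log k/\epsilon^2)$, no server achieves this with $o(\sqrt{nk})$ audits, even adaptive ones.
This lower bound covers both mechanisms, as well as every mechanism with $(1+o(1))k$ report symbols and no public randomness.
In the same regime, and for errors up to $n/\sqrt{\log k}$, we find the whole tradeoff.
For Hadamard Response, the optimal rate has the additional term $\frac{mk}{\epsilon}(1+\frac{tm}{n})^{-1/2}$, up to constants.
For PI-RAPPOR, targeted audits reduce this term to $\frac{mk}{\epsilon}(1+\frac{tmk}{n})^{-1/4}$, and the resulting rate is optimal within $O(\log^{3/2}n)$.
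If reports are hidden from clients but can still be forged, the rate $O(k\sqrt n/\epsilon+m)$ takes $\Theta(k\sqrt n/\epsilon)$ audits in this regime, with a lower bound that holds for every mechanism.
\end{abstract}

\section{Introduction}\label{sec:intro}

In locally private histogram estimation, each of $n$ clients randomizes one of $k$ categories, and a server estimates the category counts from the reports.
The server has to amplify a weak signal, and in doing so it also amplifies forged reports.
With the usual estimators for Hadamard Response~\cite{ASZ19} and PI-RAPPOR~\cite{FT21}, a coalition of $m$ clients can add $\ell_1$ error of order $mk/\epsilon$.

Sun, Imola, and He~\cite{SIH26} give two defenses.
In the first, every client proves that its report follows from a committed input and jointly sampled randomness.
The only remaining attack is to withhold reports, and the expected error falls to the order of
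\begin{equation}\label{eq:phi}
\Phi=\frac{k\sqrt n+m\sqrt k}{\epsilon}.
\end{equation}
Each client produces two proofs, and they project 2.5--4.3 hours of verification per million reports.
Their second defense is a statistical check at the server, which needs no proofs but has a weaker guarantee.
They ask whether better checks exist.
These defenses are the two ends of a tradeoff, which suggests the following question:
\emph{How many clients must the server verify to obtain the benefit of verifying all of them?}

We let the server read all reports first and then \emph{audit} $t$ clients by requesting their proofs.
Discarding the reports that fail achieves little when $t\ll n$.
The audits are more useful as a sample from which to estimate the total forged contribution, which can then be subtracted.
A corrupted client can attack this estimate by failing an audit on purpose, so the analysis must allow for this.
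A lower bound, in turn, must handle a server that combines arbitrary statistical checks with adaptively targeted audits.

For both mechanisms, the answer is $\Theta(\sqrt{nk})$ audits.
Below this threshold they behave differently.
Write
\[
h=\frac{tm}{n}
\]
for the expected number of corrupted clients met by $t$ uniform audits.
Forged Hadamard reports can fill deficits in the report histogram exactly, leaving the server nothing to target, and the attack term decays as $h^{-1/2}$.
One component of a PI-RAPPOR report is uniform under every input.
A concentrated attack is visible in that component, and auditing there gives the smaller factor $(hk)^{-1/4}$.
The two factors meet at $h=k$, where both give the rate~\eqref{eq:phi}.

Table~\ref{tab:results} lists the bounds.
Throughout, $0<\epsilon\le1$ and corruptions are static.
The lower bounds assume that $k$ is at least a constant and that $n\ge k^2\log k/\epsilon^2$, and they are capped at $n/\sqrt{\log k}$.
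For comparison, the zero estimate has error $n$, and error $o(n)$ requires $n=\omega(k^2/\epsilon^2)$ even without an attack~\cite{DJW13}.

\begin{table}[t]
\centering
\caption{Error with $t$ audits, where $h=tm/n$.
In the first three rows, the error is $\Phi$ plus $mk/\epsilon$ times the listed factor.
Blind audits are chosen without looking at the reports.
The last row is a lower bound, up to $O(\log^{3/2}n)$, for $R+\sqrt{1+hk}\le k/5$.
Section~\ref{sec:lower} gives the assumptions of the lower bounds.}
\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
Mechanism & Audits & Factor & Tight within\\
\midrule
Hadamard Response & blind or adaptive & $(1+h)^{-1/2}$ & $O(1)$\\
PI-RAPPOR & blind & $(1+h)^{-1/2}$ & $O(\log^{3/2}n)$\\
PI-RAPPOR & adaptive & $(1+hk)^{-1/4}$ & $O(\log^{3/2}n)$\\
Any, $k+R$ symbols & adaptive & $(R+\sqrt{1+hk})^{-1/2}$ & lower bound only\\
\bottomrule
\end{tabular}
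\end{table}

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Full robustness from a sample of proofs.}
With $\lceil\sqrt{nk}\rceil$ uniform audits, the server achieves error $O(\Phi)$ without knowing $m$.
For $n=10^6$ and $k=63$, this is fewer than $1\%$ of the clients.
We also give a targeting rule for PI-RAPPOR that does not use $m$ \textbf{(Section~\ref{sec:upper})}.

\item \textbf{Lower bounds against every server.}
Our tradeoff is optimal up to constants for Hadamard Response and up to logarithms for PI-RAPPOR.
The threshold $\sqrt{nk}$ is optimal up to constants for both.
Its necessity extends to every mechanism with $(1+o(1))k$ report symbols and no public randomness.
At $t=0$, and below the error cap, no consistency check improves the worst-case rate of Hadamard Response \textbf{(Section~\ref{sec:lower})}.

\item \textbf{A mechanism-independent threshold for hidden reports.}
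Suppose that clients cannot see their prescribed reports, as in V$\epsilon$rity~\cite{Verity}, but can submit forged ones.
Then $\lceil k\sqrt n/\epsilon\rceil$ audits give error $O(k\sqrt n/\epsilon+m)$, and no mechanism achieves this with asymptotically fewer \textbf{(Section~\ref{sec:comparison})}.
\end{itemize}

\subsection{Related Work}

\noindent\textbf{Manipulation attacks on LDP.}
Cheu, Smith, and Ullman~\cite{CSU21} prove that, without verification, every noninteractive protocol has attack error $\Omega(m\sqrt k/(\epsilon\sqrt{\log n}))$, up to the trivial error.
Acharya, Sun, and Zhang~\cite{ASZ21} remove the logarithm for adaptive corruptions.
These bounds involve no audits and do not exceed $\Phi$.
Some mechanisms reach $\Phi$ without proofs: HST, which uses public randomness~\cite{CSU21,SIH26}, and, up to a logarithmic factor, RAPPOR with the filter of Chhor and Sentenac~\cite{CS23}.
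A lower bound on the audits needed to reach $\Phi$ must therefore depend on the mechanism.

\smallskip\noindent\textbf{Verifiable LDP.}
The protocols of~\cite{KCY21,BAT25,Verity,SIH26} verify every client.
The closest work is~\cite{SIH26}, from which we take the protocol, the error measure, and the symmetrization bound for withheld reports.
Covert security~\cite{AL10} also checks only part of an execution, with the aim of deterring cheaters.
Our adversary does not mind being caught.

\smallskip\noindent\textbf{Estimation with verification queries.}
Gouleakis, Tzamos, and Zampetakis~\cite{GTZ18} certify computations by verifying a few records.
Black and Ye~\cite{BY25} introduce adaptive pass/fail queries for contaminated samples and prove tight tradeoffs for distribution testing without privacy.
Our audits are of this kind, except that corrupted clients may choose to fail.
Our correction is the difference estimator of survey sampling~\cite{SSW92}.
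The lower bounds build on the standard device of letting contamination fill the gap between hypotheses~\cite{CGR18}, its counterpart for missing data~\cite{MVBWS24}, and Assouad's method for adaptive measurements~\cite{ACD13}.
We know of no earlier bounds on the number of audits needed for LDP histograms.

\section{Preliminaries}\label{sec:prelim}

\subsection{Local Differential Privacy}

Let $\X=\{0,\dots,k-1\}$.
A mechanism is a channel $W(y\mid x)$ from $\X$ to a finite set $\Y$ of report symbols.
It is $\epsilon$-LDP if $W(y\mid x)\le e^\epsilon W(y\mid x')$ for all $x,x',y$.
All mechanisms below are $\epsilon$-LDP.
Unless public randomness is mentioned, all clients use the same fixed channel.
For $p\in\R^k$, write $Wp=\sum_xp(x)W(\cdot\mid x)$.
The histogram of inputs $x_0,\dots,x_{n-1}$ is $F=\sum_i\mathbf e_{x_i}$, where $\mathbf e_x$ is a standard basis vector.
Logarithms are natural, and implied constants are absolute.

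\subsubsection{Hadamard Response}
Let $K=2^{\lceil\log_2(k+1)\rceil}$ and $\eta=\tanh(\epsilon/2)\in[\epsilon/3,\epsilon/2]$.
For this mechanism we number the categories $1,\dots,k$ and identify integers with binary vectors.
With $\chi_x(y)=(-1)^{x\cdot y}$, the channel is
\[
W(y\mid x)=\frac{1+\eta\chi_x(y)}{K},\qquad y\in\{0,\dots,K-1\}.
\]

\subsubsection{PI-RAPPOR}
Let $q\ge k$ be prime and $\alpha_0=(1+e^{\epsilon/2})^{-1}$.
As in~\cite{SIH26}, we assume that $\alpha_0q$ is an integer and identify $\F_q$ with $\{0,\dots,q-1\}\supseteq\X$.
Put $\phi(z)=e^{\epsilon/2}$ for $z<\alpha_0q$ and $\phi(z)=e^{-\epsilon/2}$ otherwise.
A report is a pair $(u,v)\in\F_q^2$, with
\[
W((u,v)\mid x)=\frac{\phi(u+vx)}{q^2}.
\]
The component $v$ is uniform under every input.
Let $e_q(z)=\exp(2\pi\mathrm iz/q)$ and $\widehat\phi(r)=\frac1q\sum_z\phi(z)e_q(rz)$.
For $r\ne0$, summing a geometric series gives $|\widehat\phi(r)|=2\sinh(\frac\epsilon2)\frac{|\sin(\pi r\alpha_0)|}{q|\sin(\pi r/q)|}$.
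Hence
\begin{equation}\label{eq:fourier}
|\widehat\phi(1)|\ge\frac\epsilon4,\qquad |\widehat\phi(r)|\le\frac{\epsilon}{|r|}\quad\text{for }0<|r|\le\frac q2.
\end{equation}

\subsection{Regular Decoders}

\begin{Def}[Regular decoder]
A map $d:\Y\to[-b,b]^k$ with $b=O(1/\epsilon)$ is a regular decoder if, for every $x\in\X$, every $s\in\{-1,1\}^k$, and $y\sim W(\cdot\mid x)$,
\[
\E\,d(y)=\mathbf e_x,\qquad \E\langle s,d(y)\rangle^2\le b^2k.
\]
For a missing report, set $d(\bot)=0$.
\end{Def}

For Hadamard Response, $d(y)_j=\chi_j(y)/\eta$ is regular by orthogonality.
For PI-RAPPOR, we keep only the first harmonic of the usual decoder:
\begin{equation}\label{eq:decoder}
d(u,v)_j=\operatorname{Re}\frac{e_q(u+vj)}{\widehat\phi(1)}.
\end{equation}
This decoder is unbiased because $u+vx$ has density $\phi$, whereas $u+vj$ is uniform for $j\ne x$.
Since $v$ is uniform, Parseval's identity and~\eqref{eq:fourier} show that it is regular with $b=4/\epsilon$.

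\section{Problem Setup}\label{sec:setup}

\begin{Def}[Audit game]\label{def:game}
The adversary first fixes the inputs and a set $C$ of at most $m$ corrupted clients, unknown to the server.
\begin{enumerate}[leftmargin=*]
\item Each client independently obtains a prescribed report $y_i\sim W(\cdot\mid x_i)$.
\item The adversary sees all prescribed reports and chooses a set $A\subseteq C$ of deviating clients.
Each $i\in A$ submits an arbitrary $\widetilde y_i\in\Y\cup\{\bot\}$.
Every other client submits $\widetilde y_i=y_i$.
\item The server sees the submissions and adaptively audits at most $t$ clients.
Honest clients pass and clients in $A$ fail.
Clients in $C\setminus A$ pass or fail as the adversary wishes.
Repeating an audit returns the same answer.
\item The server outputs $\widehat F$.
\end{enumerate}
In the \emph{hidden-report} game, the adversary sees no prescribed reports.
A server is \emph{blind} if it chooses the audited clients independently of the submissions and audit outcomes.
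\end{Def}

The error $\Err$ of a server is the supremum of $\E\|\widehat F-F\|_1$ over inputs, corrupted sets, and attacks.
As in~\cite{SIH26}, $F$ counts all $n$ inputs.
Auditing everyone leaves only selective dropout, while $t=0$ permits arbitrary output manipulation and arbitrary post-hoc checks.

\subsection{Relation to the Three-Message Protocol}

The game models the protocol of~\cite{SIH26} with both proofs postponed.
Clients commit to their inputs and randomness shares, the server then sends its shares, and clients return their reports.
An audit requests the two proofs.
We take the commitment to be statistically binding, so that it determines the input and prescribed report even if no proof is requested.
A client with a malformed commitment is assigned an arbitrary input and placed in $A$.
Completeness and soundness give the audit rules.
The server receives a subset of the original messages, so computational privacy is inherited.

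The hidden-report game idealizes protocols that deliver the prescribed report to the server alone, but in which a client without a valid proof can substitute any report.
All our theorems concern these games.
They omit negligible cryptographic failure probabilities and finite-precision rounding.

\section{Spot-Checking Constructions}\label{sec:upper}

\subsection{A Framework for Correcting the Aggregate}

Given a regular decoder, the server proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item \textbf{Selection:} Choose a set $U$ of clients as a function of the submissions.
\item \textbf{Audits:} Draw $I_1,\dots,I_t$ independently and uniformly from $U$, and audit them.
\item \textbf{Correction:} Output
\begin{equation}\label{eq:estimator}
\widehat F=\sum_{i=0}^{n-1}d(\widetilde y_i)-\frac{|U|}{t}\sum_{r:\ I_r\text{ fails}}d(\widetilde y_{I_r}).
\end{equation}
\end{enumerate}
If $t=0$, take $U=\emptyset$.
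If $U=\emptyset$, omit the audits and the correction.

\begin{Thm}[Uniform audits]\label{thm:uniform}
Let $0<\epsilon\le1$, and let $W$ have a regular decoder.
The blind server that takes $U$ to be all clients has
\[
\Err=O\left(\Phi+\frac{mk}{\epsilon\sqrt{1+h}}\right).
\]
In the hidden-report game with $t\ge1$, it has
$\Err=O\left(\frac{k\sqrt n}{\epsilon}+m+\frac k\epsilon\sqrt{\frac{mn}{t}}\right)$.
\end{Thm}

\begin{proof}[Proof sketch]
The correction cancels the forged contributions in expectation, with variance $O(mn/(t\epsilon^2))$ per coordinate.
Deliberate failures amount to selective dropout within the sample, which symmetrization controls.
See Appendix~\ref{app:uniform}.
\end{proof}

\subsection{Targeted Audits for PI-RAPPOR}

Assign the report $(u,v)$ to bin $\lfloor kv/q\rfloor\in\{0,\dots,k-1\}$.
A prescribed report falls in bin $j$ with a known probability $\mu_j\le2/k$.
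The \emph{excess} $z_j$ is the number of submissions in bin $j$ minus $n\mu_j$.

Set $\rho=n/(tk)$, and let $B\ge0$ be the largest integer such that at least $B$ bins have excess at least $B\rho$.
The server takes $U$ to be the clients in the $B$ bins of largest excess.
It computes~\eqref{eq:estimator} with the decoder~\eqref{eq:decoder}, and replaces the result by zero if its $\ell_1$ norm exceeds $2n$.

\begin{Thm}[Targeted audits]\label{thm:targeted}
For PI-RAPPOR with $0<\epsilon\le1$, this server has
\[
\Err=O\left(\Phi+\frac{mk}{\epsilon(1+hk)^{1/4}}\right).
\]
\end{Thm}

\begin{proof}[Proof sketch]
A decoded report is a sinusoid whose frequency is determined by $v$.
By the large sieve inequality, forged reports spread thinly over many bins cannot reinforce one another strongly.
The choice of $B$ balances their contribution against the variance of auditing the remaining bins.
See Appendix~\ref{app:targeted}.
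\end{proof}

\section{Analysis of Attacks Against Spot-Checking}\label{sec:lower}

The lower bounds allow the server to know $m$ and to use unlimited computation.
They assume, for an absolute constant $k_0$, that
\begin{equation}\label{eq:regime}
0<\epsilon\le1,\qquad k\ge k_0,\qquad n\ge\frac{k^2\log k}{\epsilon^2},\qquad 1\le m\le n.
\end{equation}
Write $N=n/\sqrt{\log k}$.
The attacks never inspect honest reports.

\begin{Thm}[Hadamard Response]\label{thm:hr}
Under~\eqref{eq:regime}, every server for Hadamard Response with $t\ge0$ audits has
\[
\Err=\Omega\left(\min\left\{N,\ \Phi+\frac{mk}{\epsilon\sqrt{1+h}}\right\}\right).
\]
\end{Thm}

\begin{proof}[Proof sketch]
We choose inputs that make about $1+h$ secret symbols slightly rare, and the corrupted clients submit exactly those symbols.
The submissions are then independent of the secret.
The audits locate only a small fraction of the symbols, and the rest produce the error.
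See Appendix~\ref{app:hr}.
\end{proof}

The next theorem uses a different attack.
It reveals where the forged reports lie, but conceals the direction in which they move the estimate.

\begin{Thm}[PI-RAPPOR and small alphabets]\label{thm:small}
Assume~\eqref{eq:regime}.
Let $W$ be a mechanism with $|\Y|\le k+R$ for an integer $R\ge0$, or let $W$ be PI-RAPPOR and put $R=0$.
Define
\[
B_0=R+\sqrt{1+hk},\qquad \Lambda=\log\left(e+\frac{k}{B_0}+\frac{m^2}{nk}\right).
\]
If $B_0\le k/5$, every server with $t$ audits has
\[
\Err=\Omega\left(\min\left\{N,\ \frac{mk}{\epsilon\sqrt{B_0}\,\Lambda^{3/2}}\right\}\right).
\]
For blind servers, the same statement holds with $B_0=R+1+h$.

Moreover, for PI-RAPPOR and every $t\ge0$, every server has $\Err=\Omega(\min\{N,\Psi/\log^{3/2}n\})$, where $\Psi$ is the rate in Theorem~\ref{thm:targeted}.
For blind servers, $\Psi$ may be taken to be the first rate in Theorem~\ref{thm:uniform}.
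\end{Thm}

\begin{proof}[Proof sketch]
We construct about $B_0$ orthogonal perturbations of the input distribution whose effects on the reports are cheap to mask.
For PI-RAPPOR, they are differences of triangular bumps on consecutive categories.
For small alphabets, a dimension count gives perturbations that affect only $O(B_0)$ symbols, and Lewis's change of density supplies a suitable basis.
One audit gives little information about all their signs combined, whichever client is chosen.
See Appendices~\ref{app:mask} and~\ref{app:small}.
\end{proof}

\begin{Thm}[All mechanisms]\label{thm:all}
Assume~\eqref{eq:regime} and $t\ge1$.
For every $\epsilon$-LDP mechanism, with or without public randomness, every server has
\[
\Err=\Omega\left(\min\left\{N,\ \frac{m\sqrt k}{\epsilon\sqrt{\log(e+m^2/(nk))}},\ \frac k\epsilon\sqrt{\frac{mn}{t}}\right\}\right),
\]
even in the hidden-report game.
\end{Thm}

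\begin{proof}[Proof sketch]
Apply the same masking attack to $\lfloor k/2\rfloor$ disjoint pairs of categories.
See Appendix~\ref{app:all}.
\end{proof}

\subsection{Comparison with Full Verification}\label{sec:comparison}

The logarithmic losses above do not affect the number of audits needed to match full verification.

\begin{Cor}[Audit thresholds]\label{cor:threshold}
Consider parameters with $0<\epsilon\le1$, $k\to\infty$, and $n=\omega(k^2\log k/\epsilon^2)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For Hadamard Response and PI-RAPPOR, $\lceil\sqrt{nk}\rceil$ audits give error $O(\Phi)$ for all $m$ simultaneously.
With $o(\sqrt{nk})$ audits, every server has error $\omega(\Phi)$ at $m=\lfloor\sqrt{nk}\rfloor$.
This lower bound also holds for every mechanism with at most $(1+o(1))k$ symbols and no public randomness.
\item In the hidden-report game, either mechanism with $\lceil k\sqrt n/\epsilon\rceil$ audits gives error $O(k\sqrt n/\epsilon+m)$ for all $m$ simultaneously.
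With $o(k\sqrt n/\epsilon)$ audits, every mechanism and server has error $\omega(k\sqrt n/\epsilon+m)$ at $m=\lfloor k\sqrt n/\epsilon\rfloor$.
\end{enumerate}
\end{Cor}

Appendix~\ref{app:all} gives the calculation.
The alphabet condition in (a) covers, for example, $k$-ary randomized response, and Projective Geometry Response~\cite{FNNT22} when the categories fill the projective space.

At $t=0$, Theorem~\ref{thm:hr} addresses the question in~\cite{SIH26} about better checks for Hadamard Response.
As long as $mk/\epsilon\le N$, no check improves on the unchecked estimator by more than a constant factor in the worst case.
This is consistent with their clipping bound, which contains the term $\sqrt{kmn}/\epsilon$.
That term is below $mk/\epsilon$ only when $m>n/k$, where it already exceeds $n$.
Clipping can still help against particular attacks, as their experiments show.

\subsection{Discussion and Limitations}

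Some restriction on the alphabet is necessary in Corollary~\ref{cor:threshold}(a).
Standard $\ell_1$ decoding (see, e.g.,~\cite{DMT07}) shows that a constant number of extra report bits can replace all audits.

\begin{Prop}\label{prop:example}
For $0<\epsilon\le1$, some mechanism with $O(k)$ symbols and no public randomness admits error $O(\Phi)$ with $t=0$.
\end{Prop}

Appendix~\ref{app:example} gives the short proof.

Our upper bounds rely on honest clients answering their audits.
If they may go offline, they can attach proofs in advance, and only the server's verification work is saved.
The bounds concern expected error, and we have not evaluated their constants experimentally.
We also do not claim that the decoder~\eqref{eq:decoder} retains the aggregation time of the usual PI-RAPPOR decoder.
The lower bounds cover audits that reveal one pass/fail bit about one client.
They do not cover checks that combine many proofs into one test, or encodings that prevent a client from choosing its forged report.

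\section{Conclusion}

For Hadamard Response and PI-RAPPOR, verifying about $\sqrt{nk}$ clients gives the error rate of verifying all $n$.
In the regime of Corollary~\ref{cor:threshold}, this number cannot be reduced by more than a constant factor.
With fewer audits, examining the reports first helps polynomially for PI-RAPPOR and does not improve the worst-case rate for Hadamard Response.
It remains open to find the exact logarithmic factors for PI-RAPPOR, and the tradeoff for Hadamard Response at errors between $n/\sqrt{\log k}$ and $n$.

\begin{thebibliography}{99}\small
\bibitem{ASZ19} J. Acharya, Z. Sun, and H. Zhang. Hadamard Response: Estimating distributions privately, efficiently, and with little communication. AISTATS, 2019.
\bibitem{ASZ21} J. Acharya, Z. Sun, and H. Zhang. Robust testing and estimation under manipulation attacks. ICML, 2021.
\bibitem{ACD13} E. Arias-Castro, E. Cand\`es, and M. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inf. Theory} 59, 2013.
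\bibitem{AL10} Y. Aumann and Y. Lindell. Security against covert adversaries: Efficient protocols for realistic adversaries. \emph{J. Cryptology} 23, 2010.
\bibitem{Verity} J. Bell-Clark, A. Gasc\'on, B. Li, M. Raykova, and A. Roy Chowdhury. V$\epsilon$rity: Verifiable local differential privacy. USENIX Security, 2026.
\bibitem{BY25} H. Black and C. Ye. Distribution testing in the presence of arbitrarily dominant noise with verification queries. arXiv:2509.17269, 2025.
\bibitem{BAT25} T. Bontekoe, H. J. Asghar, and F. Turkmen. Efficient verifiable differential privacy with input authenticity in the local and shuffle model. \emph{PoPETs}, 2025.
\bibitem{CGR18} M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 2018.
\bibitem{CSU21} A. Cheu, A. Smith, and J. Ullman. Manipulation attacks in local differential privacy. IEEE S\&P, 2021.
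\bibitem{CS23} J. Chhor and F. Sentenac. Robust estimation of discrete distributions under local differential privacy. ALT, 2023.
\bibitem{DJW13} J. Duchi, M. Jordan, and M. Wainwright. Local privacy and minimax bounds: Sharp rates for probability estimation. NeurIPS, 2013.
\bibitem{DMT07} C. Dwork, F. McSherry, and K. Talwar. The price of privacy and the limits of LP decoding. STOC, 2007.
\bibitem{FNNT22} V. Feldman, J. Nelson, H. Nguyen, and K. Talwar. Private frequency estimation via projective geometry. ICML, 2022.
\bibitem{FT21} V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. ICML, 2021.
\bibitem{Gal67} P. X. Gallagher. The large sieve. \emph{Mathematika} 14, 1967.
\bibitem{GTZ18} T. Gouleakis, C. Tzamos, and M. Zampetakis. Certified computation from unreliable datasets. COLT, 2018.
\bibitem{KCY21} F. Kato, Y. Cao, and M. Yoshikawa. Preventing manipulation attack in local differential privacy using verifiable randomization mechanism. DBSec, 2021.
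\bibitem{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Lew78} D. R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 1978.
\bibitem{MVBWS24} T. Ma, K. Verchand, T. Berrett, T. Wang, and R. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
\bibitem{SSW92} C.-E. S\"arndal, B. Swensson, and J. Wretman. \emph{Model Assisted Survey Sampling}. Springer, 1992.
\bibitem{Sch81} G. Schechtman. Random embeddings of Euclidean spaces in sequence spaces. \emph{Israel J. Math.} 40, 1981.
\bibitem{SIH26} H. Sun, J. Imola, and X. He. Robust, lightweight locally differentially private histogram estimation and the role of dropout attacks. arXiv:2611.24623, 2026.
\end{thebibliography}

\appendix
\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\noindent\textbf{Common bounds.}
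We use the argument of~\cite[Appendix B.3]{SIH26} in the following form.
For independent bounded random vectors $Z_i\in\R^k$,
\begin{equation}\label{eq:subset}
\E\max_D\Big\|\sum_{i\in D}Z_i\Big\|_1
\le\max_{s\in\{-1,1\}^k}\sum_i\E\langle s,Z_i\rangle_+
+2\sum_j\Big(\sum_i\E Z_{i,j}^2\Big)^{1/2}.
\end{equation}
Indeed, the left side equals $\E\max_s\sum_i\langle s,Z_i\rangle_+$.
After the summands are centered, symmetrization and contraction~\cite{LT91} bound the expected maximum by $2\E\|\sum_i\xi_iZ_i\|_1$, where the $\xi_i$ are independent uniform signs.
Cauchy--Schwarz in each coordinate gives~\eqref{eq:subset}.
In particular, $L=\max_{D\subseteq C}\|\sum_{i\in D}d(y_i)\|_1$ satisfies
\[
\E L\le bm\sqrt k+2bk\sqrt m=O(\Phi).
\]

\begin{Lem}\label{lem:correction}
For $t\ge1$ and any rule for choosing $U$, the estimator~\eqref{eq:estimator} satisfies
\[
\E\|\widehat F-F\|_1\le O(\Phi)+\E\Big\|\sum_{i\in A\setminus U}d(\widetilde y_i)\Big\|_1
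+3bk\,\E\min\Big\{m,\sqrt{m|U|/t}\Big\}.
\]
\end{Lem}

\begin{proof}
We have
\begin{equation}\label{eq:decomp}
\widehat F-F=\sum_i(d(y_i)-\mathbf e_{x_i})-\sum_{i\in A}d(y_i)+\sum_{i\in A\setminus U}d(\widetilde y_i)+G_1-G_2,
\end{equation}
where
\[
G_1=\sum_{i\in A\cap U}d(\widetilde y_i)-\frac{|U|}t\sum_{r:\,I_r\in A}d(\widetilde y_{I_r}),
\qquad
G_2=\frac{|U|}t\sum_{r:\,I_r\in C\setminus A\text{ fails}}d(y_{I_r}).
\]
The first sum in~\eqref{eq:decomp} has expected norm at most $bk\sqrt n$.
The second has norm at most $L$.

Condition on everything before the audits.
Each coordinate of $G_1$ has mean zero and variance at most $b^2m|U|/t$, so $\E\|G_1\|_1\le bk\sqrt{m|U|/t}$.
Whatever the adversary does, $G_2$ is a subset sum of the independent vectors $Z_r=\frac{|U|}t\one[I_r\in C]d(y_{I_r})$.
Thus~\eqref{eq:subset} gives $\E\|G_2\|_1\le L+2bk\sqrt{m|U|/t}$.
The triangle inequality also gives $\E\|G_1\|_1\le2bkm$ and $\E\|G_2\|_1\le bkm$.
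\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
For $t=0$, identity~\eqref{eq:decomp} with $U=\emptyset$ and $G_1=G_2=0$ gives $O(\Phi+mk/\epsilon)$.
For $t\ge1$, apply Lemma~\ref{lem:correction} with $|U|=n$.
The middle term vanishes, and $\min\{m,\sqrt{mn/t}\}\le\sqrt2\,m/\sqrt{1+h}$.

In the hidden-report game, write $\sum_{i\in A}d(y_i)+G_2=\sum_{i\in C}w_id(y_i)$.
The weights are independent of the prescribed reports.
They satisfy $0\le w_i\le\max\{1,\frac ntM_i\}$, where $M_i\sim\operatorname{Bin}(t,1/n)$ counts the draws of client $i$.
Hence $\E w_i\le2$ and $\E w_i^2\le2+n/t$.
Separating each $d(y_i)$ into its mean and its centered part gives
\[
\E\Big\|\sum_{i\in C}w_id(y_i)\Big\|_1\le2m+bk\sqrt{m(2+n/t)}.
\]
Adding the bounds on $G_1$ and on the first sum in~\eqref{eq:decomp} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:targeted}}\label{app:targeted}

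\begin{proof}
The case $t=0$ was treated above, so let $t\ge1$.
Note that $hk=m/\rho$.
Replacing a large estimate by zero never increases the error and leaves error at most $3n$.
If $m<\rho$, Lemma~\ref{lem:correction} gives $O(\Phi+mk/\epsilon)$, which suffices.
If $m>t^2\rho$, then $1\le t<mk/n$ and $hk<(mk/n)^2$, so the claimed bound is $\Omega(n)$ and holds trivially.
We may therefore assume $\rho\le m\le t^2\rho$.

Let $J$ be the set of selected bins.
Let $a_j$ count the submissions by $A$ in bin $j$, so that $\sum_ja_j\le m$, and write $z_j=a_j+\zeta_j$.
Then $\zeta_j$ is the centered count of all prescribed reports in bin $j$, minus the count of prescribed reports of $A$ in that bin.
The latter is at most the corresponding count for the fixed set $C$.
Since $\mu_j\le2/k$,
\begin{equation}\label{eq:zeta}
\E\|\zeta\|_2^2\le2n+2\left(m+\frac{2m^2}k\right).
\end{equation}

\noindent\textbf{Unselected bins.}
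For $s\in\{-1,1\}^k$, put $S(\vartheta)=\sum_xs_xe^{2\pi\mathrm ix\vartheta}$.
Let $M_j$ be the maximum of $|S|$ on $T_j=[\frac jk,\frac{j+1}k]$.
As in Gallagher's proof of the large sieve~\cite{Gal67},
\[
M_j^2\le k\int_{T_j}|S|^2+2\int_{T_j}|SS'|.
\]
Parseval's identity gives $\int_0^1|S|^2=k$ and $\int_0^1|S'|^2\le4\pi^2k^3$.
Hence $\sum_jM_j^2\le(1+4\pi)k^2\le16k^2$.
A report $y$ in bin $j$ has $|\langle s,d(y)\rangle|\le bM_j$.
Applying Cauchy--Schwarz and maximizing over $s$ gives
\begin{equation}\label{eq:sieve}
\Big\|\sum_{i\in A\setminus U}d(\widetilde y_i)\Big\|_1\le4bk\Big(\sum_{j\notin J}a_j^2\Big)^{1/2}.
\end{equation}

\noindent\textbf{The selection rule.}
Put $X=m^{3/2}\rho^{1/2}$.
By the choice of $B$,
\[
B^2\rho\le\sum_{j\in J}z_j\le m+\sqrt B\,\|\zeta\|_2.
\]
So either $B^2\rho\le2m$ or $B^{3/2}\rho\le2\|\zeta\|_2$.
In the first case, $mB\rho\le\sqrt2X$.
In the second, $mB\rho\le X^{2/3}(4\|\zeta\|_2^2)^{1/3}$.
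In both cases,
\begin{equation}\label{eq:balance}
mB\rho=O(X+\|\zeta\|_2^2).
\end{equation}
Maximality of $B$ gives $a_j\le(B+1)\rho+|\zeta_j|$ for $j\notin J$.
Multiplying by $a_j$, summing, and using $2a_j|\zeta_j|\le a_j^2+\zeta_j^2$ yields
\[
\sum_{j\notin J}a_j^2\le2m(B+1)\rho+\|\zeta\|_2^2.
\]
Also, $|U|\le2Bn/k+m+\sqrt B\|\zeta\|_2$, so
\[
\frac{m|U|}t\le2mB\rho+\frac{m^2}t+\frac{m^2B}{t^2}+\|\zeta\|_2^2.
\]
The assumption $\rho\le m\le t^2\rho$ gives $m\rho\le X$, $m^2/t\le X$, and $m^2B/t^2\le mB\rho$.
By~\eqref{eq:balance}, both displayed quantities are $O(X+\|\zeta\|_2^2)$.
Lemma~\ref{lem:correction}, \eqref{eq:zeta}, and~\eqref{eq:sieve} now give error $O(\Phi+k\sqrt X/\epsilon)$.
Finally, $\sqrt X=m(hk)^{-1/4}$ and $hk\ge1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
By~\cite{Sch81}, there are an absolute constant $c>0$ and a matrix $\Gamma\in\{-1,1\}^{M\times k}$ with $M=O(k)$ such that $\|\Gamma z\|_1\ge cM\|z\|_2$ for all $z\in\R^k$.
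On input $x$, report a row $j$ and a sign $s$ with probability $(1+\eta s\Gamma_{jx})/(2M)$.
This mechanism is $\epsilon$-LDP.
Let $Y_j$ be the sum of the submitted signs for row $j$.
Then $\E\|Y-\frac\eta M\Gamma F\|_1\le\sqrt{Mn}+2m$.
If $\widehat F$ minimizes $\|Y-\frac\eta M\Gamma z\|_1$ over $z$, the triangle inequality gives
\[
c\eta\|\widehat F-F\|_2\le2\Big\|Y-\frac\eta M\Gamma F\Big\|_1.
\]
Multiplying by $\sqrt k/(c\eta)$ and taking expectations gives $\ell_1$ error $O(\Phi)$.
\end{proof}

\section{Proofs of the Lower Bounds}

Throughout this appendix, assume~\eqref{eq:regime} and fix a server.
Its \emph{view} consists of its coins, the submissions, and the audit outcomes.
We may assume that it never repeats an audit and that every report symbol has positive probability.
The letter $c$ denotes a sufficiently small positive absolute constant.

\subsection{Common Reduction}\label{app:reduction}

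Each lower bound specifies a distribution $w$ on the categories, a random parameter $\theta$, and functions $g_\theta$ with $\E_wg_\theta=0$.
For an amplitude $a>0$, put
\[
p_\theta(x)=w(x)(1+ag_\theta(x)).
\]
The vector $p_\theta$ may have negative entries for rare $\theta$, but $Wp_\theta$ will always be a probability distribution.
Given $\theta$, draw the prescribed reports independently from $Wp_\theta$.
Corrupt each client independently with probability $\gamma$, and run an attack that may depend on $\theta$.
When $p_\theta\ge0$ and $|C|\le m$, this is the audit game with independent inputs drawn from $p_\theta$.
Let $\theta'$ be a fresh sample from the posterior of $\theta$ given the view.

\begin{Lem}\label{lem:reduction}
There is an absolute constant $c_1\in(0,\frac12]$ with the following property.
Suppose that $\gamma\le c_1m/n$, that $a\le1/(4\sqrt{\log k})$, and that
\begin{equation}\label{eq:spread}
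\Pr[|g_\theta(x)|>1+z]\le2e^{-z^2/2}\ \text{ for all }x\text{ and }z\ge0,
\qquad
\E\|g_\theta-g_{\theta'}\|_{L^2(w)}^2\ge\tfrac14.
\end{equation}
Then $\Err+\sqrt{nk}=\Omega(an)$.
\end{Lem}

\begin{proof}
Let $Z=g_\theta(x)-g_{\theta'}(x)$ for an independent $x\sim w$.
Both parameters have the prior as their marginal law, so $\E Z^4=O(1)$.
H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}=\Omega(1)$.

Let $\mathcal G$ be the event that $p_\theta\ge0$ and $|C|\le m$.
The tail bound at $z=2\sqrt{\log k}$ and Markov's inequality give $\Pr[\mathcal G^c]\le2/k+c_1$.
Resample $C$ together with $\theta$, and let $\mathcal G'$ be the corresponding event.
For small $c_1$ and large $k_0$, Cauchy--Schwarz gives $\E[|Z|\one_{\mathcal G}\one_{\mathcal G'}]=\Omega(1)$.
By the triangle inequality and symmetry,
\[
2\,\E\big[\|\widehat F-np_\theta\|_1\one_{\mathcal G}\big]
\ge n\,\E\big[\|p_\theta-p_{\theta'}\|_1\one_{\mathcal G}\one_{\mathcal G'}\big]
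=an\,\E\big[|Z|\one_{\mathcal G}\one_{\mathcal G'}\big].
\]
Finally, $\E[\|\widehat F-F\|_1\one_{\mathcal G}]\le\Err$ and $\E[\|F-np_\theta\|_1\one_{\mathcal G}]\le\sqrt{nk}$.
\end{proof}

\subsection{The Masking Attack}\label{app:mask}

A \emph{$B$-frame} is a distribution $w$ together with functions $f_1,\dots,f_B$ that are mean zero and pairwise orthogonal in $L^2(w)$, and that satisfy
\[
\sum_jf_j(x)^2\le1\ \text{ for all }x,\qquad \E_wf_j^2=\frac\nu B\ \text{ for a common }\nu\in[\tfrac14,1].
\]
Put $Q=Ww$ and define
\[
\ell_j(y)=\frac{W(wf_j)(y)}{Q(y)},\qquad
\sigma(y)=\Big(\sum_j\ell_j(y)^2\Big)^{1/2},\qquad
\bar\sigma=\E_Q\sigma.
\]
The number $\ell_j(y)$ is the $L^2(w)$ inner product of $f_j$ with $W(y\mid\cdot)/Q(y)-1$.
By privacy, the latter function is bounded in absolute value by $e^\epsilon-1\le2\epsilon$.
Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
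\sigma(y)\le\sigma_*:=\frac{2\epsilon}{\sqrt B}\qquad\text{for every }y.
\end{equation}

\begin{Lem}[Masking]\label{lem:mask}
Fix a $B$-frame and let $c_2=10^{-4}$.
Let $\lambda\ge1$, $0<\gamma\le c_1m/n$, and $a\le1/(4\sqrt{\log k})$.
Suppose that
\begin{enumerate}[label=(\roman*)]
\item $6a\lambda\bar\sigma\le\gamma$;
\item $na^2\epsilon^2e^{-\lambda^2/2}\le c_2B^2$;
\item $ta\epsilon\le c_2B^{3/2}$, or $ta^2\epsilon^2\le c_2\gamma B^2$, or the server is blind and $t\gamma\le c_2B$.
\end{enumerate}
Then $\Err+\sqrt{nk}=\Omega(an)$, even in the hidden-report game.
The conclusion also holds for $\gamma=\lambda=0$ with (iii) omitted.
\end{Lem}

\begin{proof}
Let $\theta$ be uniform in $\{-1,1\}^B$.
Put $g_\theta=\sum_j\theta_jf_j$ and $\ell_\theta=\sum_j\theta_j\ell_j$.
Hoeffding's inequality gives the tail bound in~\eqref{eq:spread}.
By~\eqref{eq:bessel}, $|\ell_\theta|\le2$.
Since $a\le\frac14$, the law $Wp_\theta$ has density $1+a\ell_\theta\ge\frac12$.
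All densities in this proof are relative to $Q$.

\smallskip\noindent\textbf{The attack.}
Let $\bar\ell_\theta(y)$ be $\ell_\theta(y)$ clipped to $[-\lambda\sigma(y),\lambda\sigma(y)]$.
Put $\psi_\theta=2\lambda\sigma-\bar\ell_\theta$, so that $\lambda\sigma\le\psi_\theta\le3\lambda\sigma$.
Define
\[
\pi^0_\theta=(1-\gamma)(1+a\ell_\theta),\qquad
\pi^1_\theta=\gamma+(1-\gamma)a(\psi_\theta-\E_Q\psi_\theta).
\]
Then $\pi^0_\theta\ge\frac14$ and $\E_Q\pi^1_\theta=\gamma$, and (i) gives $\pi^1_\theta\ge\frac12(\gamma+a\sigma)$.
Every corrupted client deviates and submits an independent sample from the density $\pi^1_\theta/\gamma$.
This attack does not use the prescribed reports.
With $r_\theta=\ell_\theta-\bar\ell_\theta$, and since $\E_Q\ell_\theta=0$, a submission has density
\[
\pi_\theta=\pi^0_\theta+\pi^1_\theta
=1+(1-\gamma)a\big(2\lambda(\sigma-\bar\sigma)+r_\theta-\E_Qr_\theta\big).
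\]

Let $P_\theta$ be the law of the view, and let $\theta^j$ be $\theta$ with coordinate $j$ flipped.
We bound $\sum_j\E_\theta\mathrm{KL}(P_\theta\|P_{\theta^j})$ by the chain rule.

\smallskip\noindent\textbf{Information in the submissions.}
Bounding KL divergence by $\chi^2$ divergence, their contribution for coordinate $j$ is at most $4na^2\E_Q(r_\theta-r_{\theta^j})^2$.
We have $|r_\theta-r_{\theta^j}|\le2|\ell_j|$, and this difference vanishes unless $\ell_\theta$ or $\ell_{\theta^j}$ is clipped.
For each $y$, Hoeffding's inequality bounds the probability of that event over $\theta$ by $4e^{-\lambda^2/2}$.
By (ii), the total contribution is at most
\[
64na^2\sigma_*^2e^{-\lambda^2/2}\le256c_2B.
\]

\noindent\textbf{Information in the audits.}
Given $\theta$ and the submissions, clients are corrupted independently.
A client with submission $y$ fails with probability $\pi^1_\theta(y)/\pi_\theta(y)$.
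Let $\kappa_j(y)$ be the KL divergence between this Bernoulli law and the one under $\theta^j$.
Using $\log z\le z-1$ in each term,
\[
\pi_\theta\kappa_j
=\sum_{i=0}^1\pi^i_\theta\log\frac{\pi^i_\theta}{\pi^i_{\theta^j}}+\pi_\theta\log\frac{\pi_{\theta^j}}{\pi_\theta}
\le\sum_{i=0}^1\frac{(\pi^i_\theta-\pi^i_{\theta^j})^2}{\pi^i_{\theta^j}}.
\]
The two differences are at most $2a|\ell_j|$ and $2a(|\ell_j|+\E_Q|\ell_j|)$ in absolute value.
Minkowski's inequality gives $\sum_j(\E_Q|\ell_j|)^2\le\bar\sigma^2$.
Let $\beta(s)=a^2s^2/(\gamma+as)$, which is increasing for $s\ge0$.
Since $\gamma+a\sigma\le1$ and $a\bar\sigma\le\gamma$,
\begin{equation}\label{eq:audit-info}
\pi_\theta\sum_j\kappa_j
\le16a^2\sigma^2+\frac{16a^2(\sigma^2+\bar\sigma^2)}{\gamma+a\sigma}
\le32\beta(\sigma)+32\beta(\bar\sigma).
\end{equation}
Consequently, for every $y$,
\[
\sum_j\kappa_j(y)\le256\beta(\sigma_*)\le256\min\left\{\frac{2a\epsilon}{\sqrt B},\frac{4a^2\epsilon^2}{\gamma B}\right\}.
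\]
In the chain rule, the audited submission is averaged under the same law $P_\theta$ for every $j$.
This pointwise bound therefore applies to adaptive audits.
For a blind server, an audited submission has density $\pi_\theta$.
Integrating~\eqref{eq:audit-info} and using $\beta(s)\le as$ then gives at most $64a\bar\sigma\le11\gamma$ per audit.
Under any alternative in (iii), the audits contribute at most $1024c_2B$.
If $\gamma=\lambda=0$, all audits pass and contribute nothing.

\smallskip\noindent\textbf{Conclusion.}
The average of $\mathrm{KL}(P_\theta\|P_{\theta^j})$ over $\theta$ and $j$ is at most $\frac12$.
By Pinsker's and Jensen's inequalities, so is the average total variation distance.
Any guess of $\theta_j$ from the view thus errs with probability at least $\frac14$ on average over $j$.
Applying this to $\theta'_j$ gives
\[
\E\|g_\theta-g_{\theta'}\|_{L^2(w)}^2=\frac{4\nu}B\sum_j\Pr[\theta_j\ne\theta'_j]\ge\nu\ge\frac14.
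\]
Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\subsection{Error That Remains with Unlimited Audits}\label{app:floor}

The \emph{pair frame} has $B=\lfloor k/2\rfloor$ and $w$ uniform on $2B$ categories, which are grouped into pairs.
The function $f_j$ takes the values $1$ and $-1$ on the $j$th pair and is zero elsewhere.
The first bound below is classical~\cite{DJW13}.
The second combines the random signs of~\cite{CSU21} with a missing-data argument as in~\cite{MVBWS24}.

\begin{Lem}\label{lem:floor}
For every mechanism and every $t$,
\[
\Err=\Omega\left(\frac{k\sqrt n}\epsilon\right)
\qquad\text{and}\qquad
\Err=\Omega\left(\min\left\{N,\frac{m\sqrt k}{\epsilon\sqrt{\log n}}\right\}\right).
\]
The first bound also holds in the hidden-report game.
For Hadamard Response, the second holds without the factor $\sqrt{\log n}$.
\end{Lem}

\begin{proof}
Apply Lemma~\ref{lem:mask} to the pair frame with $\gamma=\lambda=0$ and $a=ck/(\epsilon\sqrt n)$, which is admissible by~\eqref{eq:regime}.
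For large $k_0$, this proves the first bound and shows that $\Err\ge\sqrt{nk}$.
\emph{From now on, we may therefore read the conclusions of Lemmas~\ref{lem:reduction} and~\ref{lem:mask} as $\Err=\Omega(an)$.}

For the second bound, suppose that $\psi$ is mean zero under $w$, takes values $\pm1$ on the support of $w$, and vanishes elsewhere.
Put $Q=Ww$ and $\ell=W(w\psi)/Q$, so that $|\ell|\le2$.
Suppose also that $|\ell|\le\tau$ outside a set $\Y_0$ with $Q(\Y_0)\le1/(4n)$.
Take $\theta$ uniform in $\{-1,1\}$ and
\[
g_\theta=\theta\psi,\qquad \gamma=\frac{c_1m}n,\qquad a=\min\left\{\frac1{4\sqrt{\log k}},\frac\gamma{2\tau}\right\}.
\]
A corrupted client withholds a prescribed report $y\notin\Y_0$ with probability
\[
\frac{2a(\theta\ell(y))_+}{\gamma(1+a\theta\ell(y))}\le1.
\]
Otherwise it submits the report and passes any audit, so audits reveal nothing new.
Outside $\Y_0$, submitted reports have density $1-a|\ell|$ for both values of $\theta$.
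The two laws of a submission thus have total variation distance at most $2a\E_Q[|\ell|\one_{\Y_0}]\le1/(4n)$.
The two views have distance at most $\frac14$.
Hence $\Pr[\theta'\ne\theta]\ge\frac38$, condition~\eqref{eq:spread} holds, and
\[
\Err=\Omega(\min\{N,m/\tau\}).
\]

For a general mechanism, let $\psi$ be a randomly signed sum of the pair frame, and put $\tau=\sigma_*\sqrt{2\log(8n)}$.
By Hoeffding's inequality and~\eqref{eq:bessel}, the expectation of $Q(|\ell|>\tau)$ is at most $1/(4n)$.
So some choice of signs works, with $\tau=O(\epsilon\sqrt{\log(n)/k})$.

For Hadamard Response, let $r$ be the largest integer with $4^{r+1}\le k$.
Let $w$ be uniform on the categories with binary representation $(x_1,x_2,z,z')$, where $x_1\ne x_2$ are bits and $z,z'\in\F_2^r$.
Set $\psi=(-1)^{x_1+z\cdot z'}$.
Averaging over $z$ and then $z'$ shows that $|\E_{x\sim w}\psi(x)\chi_x(y)|\le2^{-r}$ for all $y$.
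Since $Q\ge1/(2K)$, we get $|\ell|\le\epsilon2^{-r}\le4\epsilon/\sqrt k$ everywhere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hr}}\label{app:hr}

\begin{proof}
By Lemma~\ref{lem:floor}, it remains to prove the term $\frac{mk}{\epsilon\sqrt{1+h}}$, and we may assume $h\le k/32$.

Let $K'$ be the largest power of two at most $k+1$, and put $k'=K'-1\ge k/2$.
We use only the categories $1,\dots,k'$, which form the set $G^*$ of nonzero elements of $G=\F_2^{\log_2K'}$.
If $K=2K'$, the top bit of a prescribed report is then uniform and independent of everything else.
We give forged reports such a bit too, and regard it as a server coin.
Reports therefore lie in $G$, with $W(y\mid x)=(1+\eta\chi_x(y))/K'$.

\smallskip\noindent\textbf{The inputs.}
Choose $B\in[1+h,3+2h]$ such that $B+1$ is a power of two.
Then $M=K'/(B+1)$ satisfies $4\le M\le K'/2$.
Fix a subgroup $H\le G$ of size $M$, and call its $B$ nonzero cosets \emph{blocks}.
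Choose $\theta_j$ uniformly and independently from block $j$, and let $S=\{\theta_1,\dots,\theta_B\}$.
Let $w$ be uniform on $G^*$, and for $x\in G^*$ put
\[
g_\theta(x)=-\frac1{\sqrt B}\sum_{j=1}^B\left(\chi_x(\theta_j)+\frac1{k'}\right),
\]
with $g_\theta=0$ on the unused categories.
This function has mean zero because $\E_{x\sim w}\chi_x(y)=-1/k'$ for $y\ne0$.
If $\chi_x$ is constant on $H$, then $\sum_j\chi_x(\theta_j)=-1$.
Otherwise the $\chi_x(\theta_j)$ are independent uniform signs.
In both cases, the tail bound in~\eqref{eq:spread} holds.

For $y,z\in G^*$, direct calculation gives
\[
\E_{x\sim w}\left[\left(\chi_x(z)+\frac1{k'}\right)\chi_x(y)\right]=\frac{K'}{k'}\left(\one[y=z]-\frac1{k'}\right).
\]
Writing $Q=Ww$ and $\mathsf U_T$ for the uniform law on a set $T$, we obtain
\[
Wp_\theta=Q-\frac{a\eta\sqrt B}{k'}\,(\mathsf U_S-\mathsf U_{G^*}).
\]
On $G^*$, the law $Q$ is constant and at least $1/(2k')$.
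Thus $Wp_\theta$ is positive for $a\le\frac14$.

\smallskip\noindent\textbf{The attack.}
Set
\[
a=c\min\left\{\frac1{\sqrt{\log k}},\frac{mk}{n\epsilon\sqrt B}\right\},
\qquad
\frac\gamma{1-\gamma}=\frac{a\eta\sqrt B}{k'}.
\]
For small $c$, we have $\gamma\le c_1m/n$ and $32t\gamma\le B$.
Every corrupted client deviates and submits an independent sample from $\mathsf U_S$.
A submission then has law $(1-\gamma)Q+\gamma\mathsf U_{G^*}$, which does not depend on $\theta$.
Given $\theta$ and the submissions, audit outcomes are independent.
A client whose submission is outside $S$ passes.
A client whose submission is in $S$ fails with a probability $f\le2\gamma k'/B$ that depends on neither the symbol nor $\theta$.

\smallskip\noindent\textbf{The audits.}
The likelihood of each outcome involves at most one $\theta_j$.
Hence the posterior is a product over blocks at all times, even when audits are adaptive.
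Call a block \emph{open} if at most $M/(2f)$ clients with submissions in it have been audited and none has failed.
In an open block, a symbol $y$ audited $t_y$ times has posterior weight proportional to $(1-f)^{t_y}\le1$.
These weights sum to at least $M-f\sum_yt_y\ge M/2$.
Every symbol in an open block therefore has posterior probability at most $2/M$.

An audit in an open block thus fails with conditional probability at most $2f/M$.
In expectation, at most $2tf/M$ blocks are closed by a failure.
At most $2tf/M$ others are closed by the number of audits they receive.
Since $BM\ge K'/2$, the expected number of closed blocks is at most
\[
\frac{4tf}M\le\frac{8t\gamma k'}{BM}\le16t\gamma\le\frac B2.
\]
For a block that is open at the end, $\theta'_j\ne\theta_j$ with conditional probability at least $1-2/M\ge\frac12$.
The sum $\sum_j(\chi_x(\theta_j)-\chi_x(\theta'_j))$ vanishes at $x=0$, so Parseval's identity gives
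\[
\E\|g_\theta-g_{\theta'}\|_{L^2(w)}^2=\frac{2K'}{k'B}\sum_j\Pr[\theta_j\ne\theta'_j]\ge\frac12.
\]
Lemma~\ref{lem:reduction} gives $\Err=\Omega(an)$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}

\begin{Lem}\label{lem:frames}
For the mechanisms in Theorem~\ref{thm:small} and every integer $B$ with $R+1\le B\le k/4$, there is a $B$-frame with
\[
\bar\sigma\le\frac{16\epsilon\sqrt B}{k}\log\frac{ek}B.
\]
\end{Lem}

\begin{proof}
\textbf{Small alphabets.}
Remove from $\Y$ the $k-B-1$ symbols most likely under one fixed input, or all symbols if there are fewer.
Call the remaining set $S$.
It has at most $R+B+1\le2B$ symbols, each of probability at most $1/(k-B)$ under that input.
By privacy, $S$ has probability at most $8B/k$ under every input distribution.

Consider the vectors $\delta\in\R^k$ for which $\sum_x\delta(x)=0$ and $W\delta$ vanishes outside $S$.
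These are at most $k-B$ linear constraints, so the solutions contain a subspace $E$ of dimension $B$.
Lewis's theorem~\cite{Lew78} for $\ell_1$ states that every $B$-dimensional subspace of $\R^k$ has a basis $\delta_1,\dots,\delta_B$ such that $w=(\sum_j\delta_j^2)^{1/2}$ is a probability vector and
\[
\sum_{x:\,w(x)>0}\frac{\delta_i(x)\delta_j(x)}{w(x)}=\frac{\one[i=j]}B.
\]
Apply it to $E$, and put $f_j=\delta_j/w$ on the support of $w$ and $f_j=0$ elsewhere.
This is a $B$-frame with $\nu=1$.
Its function $\sigma$ vanishes outside $S$, so $\bar\sigma\le\sigma_*Q(S)\le16\epsilon\sqrt B/k$.

\smallskip\noindent\textbf{PI-RAPPOR.}
Let $M=\lfloor k/(4B)\rfloor$ and $k'=4MB\in[k/2,k]$, and let $w$ be uniform on $\{0,\dots,k'-1\}$.
Let $T$ be $1/M$ times the convolution of the indicator of $\{0,\dots,M-1\}$ with itself.
This triangular function is supported on $\{0,\dots,2M-2\}$ and has maximum $1$.
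Also,
\[
\sum_xT(x)^2=\frac{2M^2+1}{3M}\in\left[\frac{2M}3,M\right].
\]
Put $f(x)=T(x)-T(x-2M)$ and $f_j(x)=f(x-4M(j-1))$.
The $f_j$ have mean zero and disjoint supports, and they form a $B$-frame with $\nu\in[\frac13,\frac12]$.

Let $D(u,v)=\sum_xf(x)\phi(u+vx)$ and $\widehat f(z)=\sum_xf(x)e_q(xz)$, so that $\widehat f(0)=0$.
For uniform $u,v\in\F_q$, Jensen's inequality and Parseval's identity in $u$ give
\[
\bar\sigma=\frac1{k'}\,\E_{u,v}\Big(\sum_{j=0}^{B-1}D(u+4Mjv,v)^2\Big)^{1/2}
\le\frac{\sqrt B}{k'}\,\E_v\Big(\sum_{r\ne0}|\widehat\phi(r)|^2|\widehat f(rv)|^2\Big)^{1/2}.
\]
For $r\ne0$, the product $rv$ is uniform.
The transform of $T$ has modulus $\frac1M|\sum_{x=0}^{M-1}e_q(xz)|^2$, whose mean over $z$ is $1$.
Hence $\E_v|\widehat f(rv)|\le2$.
Parseval's identity also gives $\E_v|\widehat f(rv)|^2\le2M$.
Represent $r$ by an integer with $|r|\le q/2$.
We use the first bound for $|r|\le M$ and the second for $|r|>M$.
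With~\eqref{eq:fourier}, this gives
\[
\bar\sigma\le\frac{\sqrt B}{k'}\Bigg(\sum_{0<|r|\le M}\frac{2\epsilon}{|r|}+\Big(\sum_{|r|>M}\frac{2M\epsilon^2}{r^2}\Big)^{1/2}\Bigg)
\le\frac{12\epsilon\sqrt B}{k}\log(eM).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Use Lemma~\ref{lem:frames} with $B=\lceil B_0\rceil$, and set
\[
\gamma=\frac{c_1c_2m}n,\qquad \lambda=\sqrt{8\Lambda},\qquad
a=c\min\left\{\frac1{\sqrt{\log k}},\frac{\gamma k}{\epsilon\sqrt B\,\Lambda^{3/2}}\right\}.
\]
Condition (i) of Lemma~\ref{lem:mask} follows from $\log(ek/B)\le2\Lambda$.
Condition (ii) follows from
\[
\frac{na^2\epsilon^2}{B^2}\le c^2\,\frac{m^2}{nk}\Big(\frac kB\Big)^3\le c^2e^{4\Lambda}=c^2e^{\lambda^2/2}.
\]
For a general server, $B^2\ge hk$, so $ta\epsilon\le chk/\sqrt B\le cB^{3/2}$.
For a blind server, $B\ge h$, so $t\gamma\le c_2B$.
Thus (iii) holds, and $\Err=\Omega(an)$.

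For the last assertion, note that $\Lambda=O(\log n)$.
Lemma~\ref{lem:floor} supplies both terms of $\Phi$, within a factor $O(\sqrt{\log n})$ and up to the cap $N$.
The bound just proved supplies the remaining term when $B_0\le k/5$.
When $B_0>k/5$, that term is $O(m\sqrt k/\epsilon)$ and is already covered.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:all} and Corollary~\ref{cor:threshold}}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The pair frame has $\bar\sigma\le\sigma_*=O(\epsilon/\sqrt k)$ for every mechanism.
Set
\[
\gamma=\frac{c_1m}n,\qquad
\lambda^2=2\log\left(e+\frac{m^2}{nk}\right),\qquad
a=c\min\left\{\frac1{\sqrt{\log k}},\frac{\gamma\sqrt k}{\epsilon\lambda},\frac k\epsilon\sqrt{\frac\gamma t}\right\}.
\]
The second entry of the minimum gives condition (i) of Lemma~\ref{lem:mask}.
It also gives $na^2\epsilon^2\le c^2k^2\frac{m^2}{nk}\le c^2k^2e^{\lambda^2/2}$, which implies (ii).
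The third entry gives $ta^2\epsilon^2\le c^2\gamma k^2$, which implies (iii).
Hence $\Err=\Omega(an)$.

With public randomness, include that randomness in the view and condition on it.
Each client then uses its own $\epsilon$-LDP channel.
The pair frame does not depend on the channel, and every estimate in the proof of Lemma~\ref{lem:mask} concerns one client at a time.
Defining $Q$, $\ell_j$, and the forged density separately for each client gives the same bounds.
This applies also to the first bound of Lemma~\ref{lem:floor}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
(a) For $t\ge\sqrt{nk}$,
\[
\frac{mk}{\epsilon\sqrt{1+h}}\le\frac k\epsilon\sqrt{\frac{mn}t}\le\frac1\epsilon\sqrt{k\sqrt n\cdot m\sqrt k}\le\Phi,
\]
so Theorem~\ref{thm:uniform} gives the upper bound.
For the lower bound, $m=\lfloor\sqrt{nk}\rfloor$ and $t=o(\sqrt{nk})$ give $h=o(k)$ and $\Phi=\Theta(m\sqrt k/\epsilon)=o(N)$.
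Theorem~\ref{thm:hr} handles Hadamard Response.
In Theorem~\ref{thm:small}, we have $B_0=o(k)$ and $\Lambda=O(\log(k/B_0))$.
The second entry of its minimum, divided by $\Phi$, is therefore
\[
\Omega\left(\frac{\sqrt{k/B_0}}{\log^{3/2}(k/B_0)}\right)\longrightarrow\infty.
\]

(b) For $t\ge k\sqrt n/\epsilon$, we have $\frac k\epsilon\sqrt{mn/t}\le\sqrt{m\cdot k\sqrt n/\epsilon}$, so Theorem~\ref{thm:uniform} gives the upper bound.
For the lower bound, let $m=\lfloor k\sqrt n/\epsilon\rfloor$ and $t=o(m)$, where we may assume $t\ge1$.
After division by $m$, the three entries of the minimum in Theorem~\ref{thm:all} are at least
\[
\frac{\epsilon\sqrt n}{k\sqrt{\log k}},\qquad
\sqrt{\frac{k/\epsilon^2}{\log(e+k/\epsilon^2)}},\qquad
\sqrt{\frac mt}.
\]
All three tend to infinity.
\end{proof}

\end{document}
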